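\documentclass[10pt,twocolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\title{A short proof of Zipf and non-Zipf laws\\ for a homogeneous Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take a finite homogeneous Markov chain in which one state is absorbing and all the others are nonrecurrent and reachable from the initial distribution. List its trajectories up to absorption by decreasing probability, and let $p(t)$ be the probability of the $t$th one. A theorem of Bochkarev and Lerner determines when the list is finite, when $p(t)$ has power order, and when it decreases exponentially.

We give a short proof of the whole theorem. It rests on one counting lemma and, beyond elementary linear algebra, uses only the Perron--Frobenius theorem for irreducible matrices. The proof also gives the exact order of $p(t)$ for every infinite list. This order is a power of $t$ times a power of $\ln t$ if some nonabsorbing state lies on two simple cycles, and $\exp(-\nu t^{1/D})$ with explicit $\nu$ and $D$ otherwise.
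\end{abstract}

\section{Introduction.}

Zipf's law says that the frequency of a word is roughly a power of its rank. One of its oldest explanations is the monkey model, in which letters and the space are typed independently. For unequal letter probabilities the power law in this model was proved by Conrad and Mitzenmacher~\cite{CM}, and then by elementary means by Bochkarev and Lerner~\cite{BLpascal}.

If each letter depends on the preceding one, words become trajectories of an absorbing Markov chain, and the power law may fail. Bochkarev and Lerner~\cite{BL} classified the possibilities (Theorem~\ref{main} below). They first treat chains for which a certain, possibly reducible, matrix has a positive eigenvector. They reach the general case by changing the initial distribution, deleting and adding components of the graph, and arguing by induction over parallel and sequential connections. The failure of the exact power order is obtained from the Dirichlet divisor formula.

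Edwards, Foxall and Perkins~\cite{EFP} found the asymptotics of the logarithm of the $t$th probability by approximating a weighted graph with uniformly weighted ones. This precision is not enough to decide whether the order is exactly a power. The later article~\cite{BL14} returns to the exact power order and establishes the exact subexponential order. Its full text was not available to us, so our comparison of proofs is with~\cite{BL} and~\cite{EFP}.

Here we count the words once, up to a constant factor, and read off all the bounds and both criteria of Theorem~\ref{main} from the answer. The point is to count paths inside one strongly connected component, sorted into \emph{levels} on which the weight varies by a bounded factor. If the levels are wide enough, the number of paths of a given level with given ends is comparable with the size of a cut of the tree of paths. An exact identity gives the order of that size. Passing through several components then amounts to taking partial sums. Only the given chain is used, and no distinction between periodic and aperiodic components, or between commensurable and incommensurable logarithms of probabilities, is needed.

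The ingredients have predecessors. The splitting of words by itineraries, and its name, come from~\cite{EFP}. Cutting a tree where the weight first drops below a threshold is a standard device of fractal geometry~\cite[Chapter~9]{Fal}. The masses that we put on paths are those of Mauldin and Williams~\cite{MW}, who also have the analogue of the criterion in Theorem~\ref{main}.2 for Hausdorff measure. Kesseb\"ohmer and Zhu~\cite{KZ} use both devices in the quantization of Markov measures. Correction factors governed by chains of critical components are known in matrix theory~\cite{Roth}, renewal theory~\cite{HN} and quantization~\cite{ZZS}. We therefore claim no priority for the sharper Theorem~\ref{sharp}, whose part~B should be credited to~\cite{BL14}. Our contribution is the short proof.

\section{The exact statement of the results.}

Let a homogeneous Markov chain have states $0,1,\ldots,n$, transition probabilities $p_{ij}$ and initial distribution $(a_i)$. As in~\cite{BL}, we assume throughout that
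\begin{equation}
\label{MC}
\begin{array}{c}
\text{the state $0$ is absorbing, and each of}\\
\text{the states $1,\ldots,n$ is nonrecurrent and}\\
\text{is reached with positive probability.}
\end{array}
\end{equation}
Let $G$ be the digraph on $\{1,\ldots,n\}$ with an arc $(i,j)$ whenever $p_{ij}>0$. A \emph{component} is a strongly connected component of $G$; it may be a single vertex without a loop. Contracting the components gives an acyclic graph $G'$. For a component $H$, or for $H=G$, and for real $s$ put
$$
P_H(s)=(p_{ij}^s)_{i,j\in H},\qquad 0^s=0,
$$
and let $r_H(s)$ be the spectral radius of this matrix. We write $P=P_G(1)$.

Paths may repeat vertices. The \emph{weight} $\pi(\gamma)$ of a path $\gamma$ is the product of the probabilities of its arcs; a one-vertex path has weight~$1$. Let $C$ be the set of simple cycles of $G$, loops included, and put $\ell(c)=-\ln\pi(c)$ for $c\in C$.

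A \emph{word} is a sequence $w=(i_1,\ldots,i_m,0)$ with $m\ge1$ and $i_1,\ldots,i_m\ne0$ whose probability
$$
\Pr(w)=a_{i_1}p_{i_1i_2}\cdots p_{i_m0}
$$
is positive. It is \emph{simple} if no state occurs in it twice. We denote by $p(t)$ the $t$th largest probability of a word, counted with multiplicity. The symbols $O$, $\Omega$, $\Theta$ mean an upper, a lower and a two-sided bound up to positive constant factors, which may depend on the chain and on $(a_i)$.

\begin{mytheorem}[Bochkarev and Lerner]
\label{main}
Assume~(\ref{MC}).
\begin{itemize}
\item[{\rm\bf 1.}] If $G$ has no cycles, there are finitely many words.
\item[{\rm\bf 2.}] Let some vertex of $G$ lie on two different simple cycles. Then $r_G(\beta)=1$ for exactly one real $\beta$, and $0<\beta<1$. We have $p(t)=\Omega(t^{-1/\beta})$, and $p(t)=o(t^{-1/\beta'})$ for all $\beta'>\beta$. Further, $p(t)=\Theta(t^{-1/\beta})$ if and only if no path in $G'$ contains two components $H$ for which $1$ is an eigenvalue of $P_H(\beta)$.
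\item[{\rm\bf 3.}] Let $G$ have cycles, but no vertex lying on two different simple cycles. Then $p(t)=o(t^{-\lambda})$ for all $\lambda>0$, and $p(t)=\Omega(\alpha^t)$ for some $\alpha\in(0,1)$ depending only on $P$. Further, $p(t)=O(e^{-\kappa t})$ for some $\kappa>0$ if and only if no path in $G$ meets two different simple cycles. In that case $p(t)=\Theta(e^{-\nu t})$, where
\begin{equation}
\label{nu1}
1/\nu=\sum_{c\in C}k(c)/\ell(c)
\end{equation}
and $k(c)$ is the number of simple words meeting $c$.
\end{itemize}
\end{mytheorem}

In case 2 we call a component $H$ \emph{critical} if $r_H(\beta)=1$. We obtain Theorem~\ref{main} from the following statement.

\begin{mytheorem}
\label{sharp}
Assume~(\ref{MC}).

{\rm\bf A.} In case~2, let $D$ be the largest number of critical components met by a path in $G$. Then
$$
p(t)=\Theta\bigl(t^{-1/\beta}(\ln t)^{(D-1)/\beta}\bigr).
$$

{\rm\bf B.} In case~3, let $D$ be the largest number of simple cycles met by a path in $G$. Then $p(t)=\Theta(\exp(-\nu t^{1/D}))$, where
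\begin{equation}
\label{nuD}
\nu^{-D}=\frac1{D!}\sum_w\ \prod_{c\text{ met by }w}\frac1{\ell(c)}
\end{equation}
and $w$ runs over the simple words that meet $D$ simple cycles.
\end{mytheorem}

{\bf Remark~1.} Theorem~\ref{main}.1 needs no argument beyond noting that in an acyclic graph all words are simple.

\medskip

{\bf Examples.} Let $a_1=1$. Take two components $\{1,2\}$ and $\{3,4\}$, each containing all four possible arcs with probability $1/3$, and let $p_{13}=p_{23}=p_{30}=p_{40}=1/3$. Then $\beta=\log_32$ and $D=2$, so $p(t)=\Theta((t^{-1}\ln t)^{\log_23})$.

If instead $n=2$ and $p_{11}=p_{12}=p_{22}=p_{20}=1/2$, then we are in case~3 with $D=2$. The only simple word is $(1,2,0)$, and $p(t)=\Theta(2^{-\sqrt{2t}})$.

\section{Spectral properties and the splitting of words.}

We use the Perron--Frobenius theorem in the following form~\cite[Theorems~1.1 and~1.5]{Sen}. \emph{An irreducible nonnegative matrix $A$ has a strictly positive eigenvector whose eigenvalue is the spectral radius of $A$. If $0\le B\le A$ entrywise and $B\ne A$, then $B$ has a strictly smaller spectral radius.}

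Nonrecurrence means that $\sum_mP^m$ converges, that is, the paths of $G$ have finite total weight. Hence $r_G(1)<1$, and
\begin{equation}
\label{fin}
\begin{array}{c}
\text{for each $q>0$ only finitely many}\\
\text{paths of $G$ have weight at least $q$.}
\end{array}
\end{equation}
In particular, every cycle has weight less than~$1$. By~(\ref{MC}) every vertex can be reached from an initial state and leads to $0$, so every path of $G$ is part of a word.

\begin{mylemma}
\label{lbeta}
In case~2 the equation $r_G(\beta)=1$ has exactly one real root, and it lies in $(0,1)$.
\end{mylemma}

{\bf Proof of Lemma~\ref{lbeta}:} The matrix $P_G(s)$ is block triangular after renumbering, so $r_G=\max r_H$, where $H$ runs over the components containing a cycle. For such $H$ the matrix $P_H(s)$ is irreducible. Its entries do not increase with $s$, and one of them strictly decreases, since a cycle has weight less than~$1$. Thus these $r_H$, and with them $r_G$, are continuous and strictly decreasing.

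Some component $H$ contains two simple cycles. Deleting from its adjacency matrix $P_H(0)$ all arcs outside the first cycle leaves a different matrix, of spectral radius~$1$. Hence $r_G(0)>1>r_G(1)$. \hfill$\square$

\medskip

It follows that in case 2 critical components exist, and all other components have $r_H(\beta)<1$. So $H$ is critical exactly when $1$ is an eigenvalue of $P_H(\beta)$.

A word never returns to a component that it has left. Suppose that it passes through $H_1,\ldots,H_m$, entering $H_e$ at $i_e$ and leaving it from $j_e$. The list of pairs $(i_e,j_e)$ is its \emph{itinerary}. There are finitely many itineraries. The words with a given itinerary correspond bijectively to the tuples $(\gamma_1,\ldots,\gamma_m)$ in which $\gamma_e$ is any path from $i_e$ to $j_e$ in $H_e$, and
\begin{equation}
\label{prod}
\Pr(w)=b\,\pi(\gamma_1)\cdots\pi(\gamma_m).
\end{equation}
Here $b=a_{i_1}p_{j_1i_2}\cdots p_{j_m0}\in(0,1]$ depends only on the itinerary.

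Let $Q(q)$ be the number of words of probability at least $q$. If there are infinitely many words, then $p(t)\to0$ and
\begin{equation}
\label{inv}
Q(2p(t))<t\le Q(p(t)).
\end{equation}
It therefore suffices to estimate $Q$.

\section{The power law inside one component.}

In this section and the next we are in case~2. Let $\mu<1$ be the least positive entry of $P$, and put
$$
\theta=\mu^n,\qquad R=\theta^{-\beta}>1.
$$
A path $\gamma$ has \emph{level} $k\ge0$ if $\theta^{k+1}<\pi(\gamma)\le\theta^k$. A simple path has weight at least $\mu^{n-1}$, and so has level~$0$.

\begin{mylemma}
\label{key}
Let $i,j$ be vertices of a component $H$. Let $u_k$ be the number of paths of level $k$ from $i$ to $j$ in $H$, and put $v_k=u_kR^{-k}$.

{\rm\bf A.} If $H$ is not critical, then $v_0>0$ and $\sum_kv_k<\infty$.

{\rm\bf B.} If $H$ is critical, then all the $v_k$, $k\ge0$, lie between two positive constants.
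\end{mylemma}

{\bf Proof of Lemma~\ref{key}.A:} A simple path from $i$ to $j$ shows that $v_0\ge1$. A path $\gamma$ of level $k$ satisfies $R^{-k}<R\,\pi(\gamma)^\beta$. Hence
$$
\sum_kv_k\le R\sum_{m\ge0}\bigl(P_H(\beta)^m\bigr)_{ij},
$$
which is finite because $r_H(\beta)<1$. \hfill$\square$

\medskip

{\bf Proof of Lemma~\ref{key}.B:} Let $S$ be the set of paths in $H$ that start at $i$ and stop as soon as their weight is at most $\theta^k$. For $k=0$ it consists of the one-vertex path. Every $\sigma\in S$ satisfies
\begin{equation}
\label{cut}
\mu\theta^k<\pi(\sigma)\le\theta^k.
\end{equation}

Take a positive vector $h$ with $P_H(\beta)h=h$, and give a path $\sigma$ ending at $x$ the \emph{mass} $\pi(\sigma)^\beta h_x$. The equation for $h$ says that the mass of a path is the total mass of its one-arc extensions in $H$. Start from the one-vertex path $(i)$, and keep replacing any path of weight greater than $\theta^k$ by these extensions. By~(\ref{fin}) the process ends, and it ends with $S$. So $S$ has total mass $h_i$. By~(\ref{cut}) each of its elements has mass $\Theta(R^{-k})$, whence $|S|=\Theta(R^k)$ uniformly in $k\ge0$.

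It remains to compare $u_k$ with $|S|$. A path has at most one initial segment in $S$. Continuing any $\sigma\in S$ by a simple path to $j$ gives a path of level $k$, by~(\ref{cut}) and the choice of $\theta$. Conversely, a path of level $k$ from $i$ to $j$ consists of some $\sigma\in S$ followed by a path of weight greater than $\theta$. By~(\ref{fin}), $G$ has a finite number $K$ of paths of weight greater than $\theta$. Thus $|S|\le u_k\le K|S|$. \hfill$\square$

\section{Completion of the proof of Theorem~\ref{main}.2.}

{\bf Proof of Theorem~\ref{sharp}.A:} Define the level of a word as the sum of the levels of its pieces $\gamma_1,\ldots,\gamma_m$. Fix an itinerary with $d$ critical components. The number of its words of level $k$ is $R^k$ times the $k$th term of the convolution of the $m$ sequences $(v_k)$ given by Lemma~\ref{key}.

Convolve the noncritical sequences first; if there are none, take $1,0,0,\ldots$ The result is summable and has a positive initial term. So its terms are $O(1)$ and its partial sums are $\Theta(1)$. By Lemma~\ref{key}.B, convolution with a critical sequence is, up to constant factors, the passage to partial sums. The full convolution is therefore $O(1)$ if $d=0$, and $\Theta((k+1)^{d-1})$ if $d\ge1$.

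The largest $d$ over all itineraries is $D\ge1$, because every path is part of a word. Hence there are $\Theta(R^k(k+1)^{D-1})$ words of level $k$. Since $R>1$, the number $T_k$ of words of level at most $k$ has the same order.

By~(\ref{prod}) there is a constant integer $g\ge0$ such that each word of level $k$ has probability between $\theta^{k+g}$ and $\theta^k$. So $T_{k-g}\le Q(\theta^k)\le T_k$ for $k\ge g$. As $Q$ is monotone,
$$
Q(q)=\Theta\bigl(q^{-\beta}\ln^{D-1}(1/q)\bigr),\qquad q\to0.
$$
Now~(\ref{inv}) gives $t=\Theta(p(t)^{-\beta}\ln^{D-1}(1/p(t)))$. Taking logarithms, we get $\ln t\sim\beta\ln(1/p(t))$, and thus $p(t)^\beta=\Theta(t^{-1}\ln^{D-1}t)$. \hfill$\square$

\medskip

{\bf Proof of Theorem~\ref{main}.2:} Lemma~\ref{lbeta} supplies $\beta$. The factor $(\ln t)^{(D-1)/\beta}$ is $\Omega(1)$ and grows more slowly than every positive power of $t$, which gives the two bounds. It is bounded exactly when $D=1$. This is the stated condition, since the sequences of components visited by paths of $G$ are exactly the paths of $G'$. \hfill$\square$

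\section{Proof of Theorem~\ref{main}.3.}

{\bf Proof of Theorem~\ref{sharp}.B:} Every arc inside a component lies on a simple cycle, so in case~3 no two such arcs leave the same vertex. Each component is therefore a vertex without a loop or a simple cycle. A path in a cycle consists of some number of full turns followed by the unique simple path between its ends.

Consequently each itinerary has exactly one simple word $w$. If $w$ meets the cycles $c_1,\ldots,c_d$, then the words with this itinerary are indexed by the numbers of turns $(m_1,\ldots,m_d)\in\mathbb{Z}_{\ge0}^d$. Those of probability at least $e^{-x}$ correspond to the solutions of
$$
m_1\ell(c_1)+\cdots+m_d\ell(c_d)\le y,
$$
where $y=x+\ln\Pr(w)$. Let $d\ge1$ and let $x$ be large. The unit cubes $(m_1,\ldots,m_d)+[0,1)^d$ attached to the solutions cover the simplex that this inequality defines in $\mathbb{R}_{\ge0}^d$. They lie in the simplex with $y+\sum_e\ell(c_e)$ in place of $y$. Comparing volumes, we find that the number of solutions is
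$$
\frac{x^d}{d!\,\ell(c_1)\cdots\ell(c_d)}+O(x^{d-1}).
$$
An itinerary with $d=0$ has just one word, and the largest $d$ is $D$. Summing over the simple words gives $Q(e^{-x})=(x/\nu)^D+O(x^{D-1})$, that is,
$$
Q(e^{-x})^{1/D}=x/\nu+O(1).
$$
By~(\ref{inv}), $\ln(1/p(t))=\nu t^{1/D}+O(1)$. \hfill$\square$

\medskip

{\bf Proof of Theorem~\ref{main}.3:} The function $\exp(-\nu t^{1/D})$ is $o(t^{-\lambda})$ for all $\lambda>0$. It is $O(e^{-\kappa t})$ for some $\kappa>0$ exactly when $D=1$. In that case, grouping the words in~(\ref{nuD}) by the cycle they meet gives~(\ref{nu1}).

Finally, put $\alpha=\max_{c\in C}\pi(c)$. The bound $p(t)=\Omega(\alpha^t)$ is immediate for $D\ge2$. For $D=1$, note that each cycle is met by some word, and so by the simple word with the same itinerary. Thus $k(c)\ge1$ for all $c$, and~(\ref{nu1}) gives $\nu\le\min_c\ell(c)=-\ln\alpha$. \hfill$\square$

\end{document}
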